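# The Minimax Global Regret of Networked Online Convex Optimization on Every Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents of a network observe convex losses sequentially, talk to their neighbors, and are scored by the global networked regret of Koppel, Jakubiec and Ribeiro. We determine the minimax value of this regret, up to universal constants, for every connected network and every horizon $T$. With $N$ agents, $K$-Lipschitz losses and actions in a ball of radius $R$, it is $\Theta(NKR\,\Psi\sqrt T)$. The network factor $\Psi$ combines the distance from agents to majorities with the radius at which local matrices approximate averaging. The characterization holds in every dimension for deterministic subgradient algorithms, and in dimension at least $2T$ for all algorithms. We also show that the original Arrow–Hurwicz iteration can have linear regret. A damped version sends one vector per round and attains regret $12NKR\rho^{-1/4}\sqrt T$, where $\rho$ is the spectral gap. This removes the factor $\sqrt{\log N}$ from the best gossip bound.**

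## I. Introduction

In networked online learning each agent sees only its own losses, but its actions are charged the losses of the whole network. Koppel, Jakubiec and Ribeiro [1] call an agent's excess over the best fixed action its local regret. They call the average of the local regrets the global networked regret. Their main theorem asserts that a saddle point iteration keeps the global regret of order $\sqrt T$, the rate of centralized gradient descent [2]. This paper finds the best possible coefficient of $\sqrt T$ on each network.

Earlier bounds are stated in terms of the spectral gap $\rho$ of a gossip matrix or the diameter $D$. Distributed gradient descent and dual averaging give $O(N^{5/4}\rho^{-1/2}\sqrt T)$ [3], [4]. Saddle point dynamics with an added consensus term also give order $\sqrt T$ [5]. The best gossip bound is $O(N\rho^{-1/4}\sqrt{T\log N})$, due to Wan et al. [6]; see [7] for an extension to compressed messages. If gradients are relayed through the network, delayed dual averaging gives $O(N\sqrt{DT})$ [8]. The lower bound $\Omega(N\rho^{-1/4}\sqrt T)$ of [6] concerns one agent on a cycle. These results do not identify the optimal global regret of a given network, and they can overestimate it by a power of $N$.

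We define the network factor $\Psi$ in Section II. Section III gives a counterexample to the regret theorems of [1] and presents two algorithms. The first has global regret at most $56NKR\Psi\sqrt T$ (Theorem 1). The second is a repaired saddle point method that improves the global regret bound of [6] with the same communication (Theorem 2). Both are analyzed in Section IV. Section V shows that Theorem 1 is optimal on every network (Theorem 3). Section VI evaluates $\Psi$ on several topologies and shows that both of its terms are needed. Section VII concludes.

## II. Regret Minimization on a Fixed Network

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, distance $d$ and neighborhoods $n_j$. We write $\operatorname{avg}_i$, or a bar, for the average over agents. Norms are Euclidean for vectors and spectral for matrices. An $N\times N$ matrix acts blockwise on a stack of $N$ vectors.

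At time $t=1,\dots,T$, agent $j$ plays $\mathbf x_{j,t}\in X\subseteq\mathbb R^p$ and observes a convex $K$-Lipschitz loss $f_{j,t}$. It then exchanges one message with each neighbor. Consequently,

$$\mathbf x_{j,t}\ \text{ can depend on } f_{i,s}\ \text{ only if }\ s\le t-\max\{1,d(i,j)\}.\tag{1}$$

The graph and the constants of the problem are known. A *subgradient algorithm* accesses $f_{j,t}$ only through one subgradient at $\mathbf x_{j,t}$. Let $\mathbf x^*$ minimize $\sum_{t,i}f_{i,t}$ over $X$. The local and global networked regrets are

$$\mathbf{Reg}^j_T=\sum_{t=1}^T\sum_{i=1}^N\big[f_{i,t}(\mathbf x_{j,t})-f_{i,t}(\mathbf x^*)\big],\qquad \mathbf{Reg}_T=\operatorname{avg}_j\mathbf{Reg}_T^j .\tag{2}$$

Two properties of the network govern $\mathbf{Reg}_T$.

### A. Remoteness

Put $d_T(i,j)=\min\{T,\max\{1,d(i,j)\}\}$ and $d_T(i,S)=\min_{j\in S}d_T(i,j)$. The *remoteness* is

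$$\alpha=\max_{|S|\ge N/2}\ \operatorname{avg}_i\sqrt{d_T(i,S)}\ \ge 1.\tag{3}$$

It measures how far agents can be from a majority. It is a moment version of concentration of measure on graphs [9].

### B. Averaging radius

Call a real matrix $\mathbf P$ *$r$-local* if $P_{ij}=0$ whenever $d(i,j)>r$. No sign or row sum condition is imposed. With $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top/N$, the *averaging radius* is

$$\tau=\min\{r\in\{1,2,\dots\}:\ \|\mathbf P-\boldsymbol\Pi\|\le1/4\text{ for some $r$-local }\mathbf P\}.\tag{4}$$

For each $r$ this is a semidefinite feasibility problem. Such approximations of $\boldsymbol\Pi$, and their relation to large well connected subsets, appear in the theory of asymptotic expanders [10]. The *network factor* is

$$\Psi=\alpha+\sqrt{\min\{\tau,T\}}.\tag{5}$$

## III. Saddle Point and Filtering Algorithms

### A. The undamped iteration

The algorithm of [1] uses $\epsilon=1/\sqrt T$ and the projected updates

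$$\begin{aligned}\mathbf x_{j,t+1}&=\mathcal P_X\Big[\mathbf x_{j,t}-\epsilon\Big(\nabla f_{j,t}(\mathbf x_{j,t})+\sum_{k\in n_j}(\boldsymbol\lambda_{jk,t}-\boldsymbol\lambda_{kj,t})\Big)\Big],\\ \boldsymbol\lambda_{jk,t+1}&=\mathcal P_{\Lambda_{jk}}\big[\boldsymbol\lambda_{jk,t}+\epsilon(\mathbf x_{j,t}-\mathbf x_{k,t})\big].\end{aligned}\tag{6}$$

Its analysis substitutes a time dependent multiplier [1, eq. (50)] into a lemma that requires a fixed one. The next example satisfies all the assumptions of [1], so Theorems 1 and 2 of that paper fail as stated. Throughout, $H$ is the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise.

**Proposition 1** *Let $N=2$, $X=[-1,1]$, $\Lambda_{jk}=[-3,3]$ and $T=64n^2$ for a positive integer $n$. There are differentiable convex 1-Lipschitz losses for which (6), started at zero, has $\mathbf{Reg}_T\ge T/400$.*

**Proof:** For $t\le n$ let $f_{1,t}(x)=-x$. For $t>n$ let $f_{1,t}(x)=H(\max\{0,-s_tx\})$, where $s_t\in\{\pm1\}$ is the sign of $x_{1,t}$. Always let $f_{2,t}(x)=f_{1,t}(-x)$. By symmetry, $x_{2,t}=-x_{1,t}$ and $\lambda_{21,t}=-\lambda_{12,t}$. After time $n$ all observed gradients vanish.

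While the projections are inactive, the complex number $\omega_t=x_{1,t}+\mathrm i\lambda_{12,t}$ obeys

$$\omega_{t+1}=(1+2\mathrm i\epsilon)\omega_t+\epsilon\,\mathbb I(t\le n).$$

This gives $|\omega_t|\le n\epsilon(1+4/T)^{T/2}\le e^2/8<1$, so the projections are never active. Multiplication by $1+2\mathrm i\epsilon$ does not decrease the modulus and rotates by $\vartheta=\arctan 2\epsilon\le1/(4n)$. Hence $|\omega_t|\ge\cos(1/4)/8\ge1/9$ for $t>n$.

The total loss $f_{1,t}+f_{2,t}$ is zero for $t\le n$ and equals $x^2/2$ on $X$ afterwards. Therefore

$$\mathbf{Reg}_T\ge\frac1{162}\sum_{t>n}\cos^2(\arg\omega_t)\ge\frac1{324}\Big(T-n-\frac1{\sin\vartheta}\Big)\ge\frac{T-9n}{324}\ge\frac T{400}.\qquad\blacksquare$$

### B. A damped saddle point algorithm

Both of our algorithms handle the constraint by the reduction of Cutkosky and Orabona [11]. Agent $j$ keeps an unconstrained state $\mathbf y_{j,t}$ and sets

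$$\mathbf x_{j,t}=\mathcal P_X(\mathbf y_{j,t}),\qquad \mathbf g_{j,t}=\nabla f_{j,t}(\mathbf x_{j,t})+K\frac{\mathbf y_{j,t}-\mathbf x_{j,t}}{\|\mathbf y_{j,t}-\mathbf x_{j,t}\|}.\tag{7}$$

Here $\nabla$ denotes any subgradient and $\mathbf 0/0=\mathbf 0$. Note that $\|\mathbf g_{j,t}\|\le2K$.

Choose edge weights $w_{jk}=w_{kj}\ge0$ and node masses $m_j$ with

$$m_j\ge\max\Big\{1,\ 2\sum_{k\in n_j} w_{jk}\Big\},\qquad\sum_jm_j\le2N.\tag{8}$$

Let $\mathbf L$ be the weighted Laplacian and $\mathbf M=\operatorname{diag}(m_j)$. By (8), the spectrum of $\mathcal L=\mathbf M^{-1/2}\mathbf L\mathbf M^{-1/2}$ lies in $[0,1]$. Choose $\delta\in(0,1)$ with $\delta^2$ at most the second smallest eigenvalue of $\mathcal L$. Starting from zero, iterate

$$\begin{aligned}\boldsymbol\lambda_{jk,t+1}&=(1-\delta)^2\boldsymbol\lambda_{jk,t}+\frac{w_{jk}}\epsilon(\mathbf y_{j,t}-\mathbf y_{k,t}),\\ \mathbf y_{j,t+1}&=\mathbf y_{j,t}-\frac\epsilon{m_j}\Big(\mathbf g_{j,t}+\sum_{k\in n_j}\boldsymbol\lambda_{jk,t+1}\Big).\end{aligned}\tag{9}$$

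Agent $j$ transmits only $\mathbf y_{j,t}$. Compared with (6), the updates alternate, the dual step is large, and the multipliers are damped. Dual damping is used in [12], [13], and diagonal step sizes in [14]. Eliminating the multipliers gives an accelerated gossip recursion [15] of the kind that [6] runs in blocks.

### C. The core filter

Take $\mathbf P$ attaining (4). We may assume it is symmetric, by averaging it with its transpose. Let $\mu$ be its largest eigenvalue and $\mathbf v$ a corresponding eigenvector with $\operatorname{avg}_iv_i^2=1$ and $\bar v\ge0$. Call $\{i:v_i\ge1/4\}$ the *core*.

Process the agents in any order. Assign agent $i$ to a nearest core node $\pi(i)$ that has so far received fewer than four agents. Lemma 2 shows that such a node exists. Let $\mathbf J$ have entries $J_{i,\pi(i)}=1/v_{\pi(i)}$ and zeros elsewhere. For $k\ge0$ and $r\ge1$ define

$$\mathbf A_k=\mathbf J(\mathbf P/\mu)^k\mathbf J^\top,\qquad\ell_i=d_T(i,\pi(i)),\qquad\beta=\operatorname{avg}_i\sqrt{\ell_i},$$

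$$a_r=1+\frac1\beta\operatorname{avg}_i\Big[\sqrt{\ell_i}\,(1-r/\ell_i)_+\Big].\tag{10}$$

The sequence $a_r$ is nonincreasing and lies in $[1,2]$. With $\mathbf g_{i,s}=\mathbf 0$ for $s\notin\{1,\dots,T\}$, the *core filter* is (7) together with

$$\mathbf y_{j,t}=-\epsilon\sum_{r\ge1}a_r\sum_{i=1}^N[\mathbf A_{\lfloor r/\tau\rfloor}]_{ji}\ \mathbf g_{i,\,t-\ell_j-r-\ell_i}.\tag{11}$$

For $t\le T$, a nonzero term has $\ell_i,\ell_j<T$ and $d(\pi(i),\pi(j))\le r$. Hence $d(i,j)\le\ell_j+r+\ell_i$, and the required vector can reach agent $j$ in time. Relaying along shortest paths uses at most $N$ vectors per message.

**Remark 1** With $a_r\equiv1$, (11) would approximate delayed gradient descent. The second term of (10) gives extra weight to recent gradients. This produces a negative regret term when the iterates move quickly, which is exactly when remote agents are out of date.

## IV. Regret Bounds

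We collect the standing assumptions.

**Assumption 1** *The network is undirected and connected, with diameter $D$.*

**Assumption 2** *The losses $f_{i,t}:\mathbb R^p\to\mathbb R$ are convex and $K$-Lipschitz.*

**Assumption 3** *The set $X$ is nonempty, closed, convex and contained in the ball of radius $R$ about the origin.*

The bounds of this section hold for every such loss sequence. Both follow by comparing the agents with a common reference trajectory, a standard device in distributed optimization.

**Lemma 1** *Under (7), for any vectors $\mathbf z_t\in\mathbb R^p$ and any agent $j$,*

$$\frac{\mathbf{Reg}^j_T}N\le\sum_{t=1}^T\Big[\bar{\mathbf g}_t^\top(\mathbf z_t-\mathbf x^*)+3K\operatorname{avg}_i\|\mathbf y_{i,t}-\mathbf z_t\|+K\|\mathbf y_{j,t}-\mathbf z_t\|\Big].\tag{12}$$

**Proof:** Drop the time index. The projection satisfies $(\mathbf y_i-\mathbf x_i)^\top(\mathbf x_i-\mathbf x^*)\ge0$. Also $\mathbf g_i^\top(\mathbf y_i-\mathbf x_i)\ge0$, since $\|\nabla f_i\|\le K$. Thus

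$$\mathbf g_i^\top(\mathbf y_i-\mathbf x^*)\ge\nabla f_i(\mathbf x_i)^\top(\mathbf x_i-\mathbf x^*)\ge f_i(\mathbf x_i)-f_i(\mathbf x^*).$$

Projections are nonexpansive, so $f_i(\mathbf x_j)-f_i(\mathbf x_i)\le K\|\mathbf y_j-\mathbf z\|+K\|\mathbf y_i-\mathbf z\|$. Finally, $\mathbf g_i^\top(\mathbf y_i-\mathbf z)\le2K\|\mathbf y_i-\mathbf z\|$. Combine these inequalities, average over $i$ and sum over $t$. ∎

The next lemma turns the coarse approximation in (4) into geometrically accurate averaging over all agents.

**Lemma 2** *The assignment $\pi$ is well defined, $1\le\beta\le\alpha$, and $\|\mathbf A_k-\boldsymbol\Pi\|\le64\cdot3^{-k}$ for all $k\ge0$.*

**Proof:** By Weyl's inequality, $\mu\ge3/4$ and the other eigenvalues of $\mathbf P$ lie in $[-1/4,1/4]$. Therefore

$$\|(\mathbf P/\mu)^k-\mathbf v\mathbf v^\top/N\|\le3^{-k}.\tag{13}$$

The identity $\mu(\mathbf I-\boldsymbol\Pi)\mathbf v=(\mathbf I-\boldsymbol\Pi)(\mathbf P-\boldsymbol\Pi)\mathbf v$ gives $\operatorname{avg}_i(v_i-\bar v)^2\le1/9$. Hence $\bar v\ge\sqrt8/3>2/3+1/4$. By Chebyshev's inequality the core has at least $3N/4$ nodes.

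At most $N/4$ nodes ever receive four agents. The set $S$ of the remaining core nodes thus has $|S|\ge N/2$, and its members are available at every step. So $\pi$ is well defined and $\ell_i\le d_T(i,S)$, which gives $\beta\le\alpha$. Clearly $\beta\ge1$.

Finally, $\mathbf J\mathbf v=\mathbf 1$, and $\mathbf J^\top\mathbf J$ is diagonal with entries at most $4\cdot16$. Multiplying the matrix in (13) by $\mathbf J$ and $\mathbf J^\top$ gives the last claim. ∎

We can now prove the main upper bound.

**Theorem 1** *Let Assumptions 1–3 hold. The core filter (7), (11) with $\epsilon=R/(56K\Psi\sqrt T)$ satisfies*

$$\mathbf{Reg}_T\le56\,NKR\,\Psi\sqrt T.\tag{14}$$

**Proof:** If $\tau>T$, the trivial bound $2NKRT$ suffices, so assume $\tau\le T$. For all integers $t$ define

$$\tilde{\mathbf g}_t=(\mathbf g_{i,t-\ell_i})_{i\in V},\qquad\mathbf h_t=\operatorname{avg}_i\mathbf g_{i,t-\ell_i},\qquad\mathbf z_t=-\epsilon\sum_{r\ge1}a_r\mathbf h_{t-r}.$$

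Then $\|\mathbf h_t\|\le2K$, and $\mathbf h_t=\mathbf 0$ unless $1\le t\le2T$. Introduce the window sums and their norms,

$$\mathbf s_t^\ell=\mathbf h_t+\dots+\mathbf h_{t+\ell-1},\qquad E_\ell=\Big(\sum_{t\in\mathbb Z}\|\mathbf s^\ell_t\|^2\Big)^{1/2},\qquad E=\operatorname{avg}_iE_{\ell_i}.$$

We bound the regret of $\mathbf z_t$, then its movement, and then the error with which the agents follow it.

*Regret of the reference.* Let $\mathbf s=\sum_t\mathbf h_t$ and $Q=\sum_t\|\mathbf h_t\|^2\le8K^2T$. Expanding squares gives

$$\sum_{t}\sum_{r\ge1}\mathbf h_t^\top\mathbf h_{t-r}=\frac{\|\mathbf s\|^2-Q}2,\qquad\sum_t\sum_{r\ge1}\Big(1-\frac r\ell\Big)_+\mathbf h_t^\top\mathbf h_{t-r}=\frac{E_\ell^2/\ell-Q}2.$$

By Cauchy–Schwarz, $E^2\le\beta\operatorname{avg}_i(E_{\ell_i}^2/\sqrt{\ell_i})$. Using (10), we obtain

$$\begin{aligned}\sum_{t\in\mathbb Z}\mathbf h_t^\top(\mathbf z_t-\mathbf x^*)&=-\mathbf s^\top\mathbf x^*-\frac\epsilon2\|\mathbf s\|^2+\epsilon Q-\frac\epsilon{2\beta}\operatorname{avg}_i\frac{E_{\ell_i}^2}{\sqrt{\ell_i}}\\&\le\frac{R^2}{2\epsilon}+8\epsilon K^2T-\frac{\epsilon E^2}{2\beta^2}.\end{aligned}\tag{15}$$

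*Movement.* Set $a_0=0$. Then

$$\mathbf z_{t+\ell}-\mathbf z_t=-\epsilon\sum_{r\ge0}(a_{r+1}-a_r)\mathbf s^\ell_{t-r},\qquad\sum_{r\ge0}|a_{r+1}-a_r|\le3.$$

By Cauchy–Schwarz, every set $I$ of $T$ integers satisfies

$$\sum_{t\in I}\|\mathbf z_{t+\ell}-\mathbf z_t\|\le3\epsilon\sqrt T\,E_\ell.\tag{16}$$

The left side of (15) equals $\sum_{t=1}^T\operatorname{avg}_i\mathbf g_{i,t}^\top(\mathbf z_{t+\ell_i}-\mathbf x^*)$. Hence (16) yields

$$\sum_{t=1}^T\bar{\mathbf g}_t^\top(\mathbf z_t-\mathbf x^*)\le\sum_{t\in\mathbb Z}\mathbf h_t^\top(\mathbf z_t-\mathbf x^*)+6\epsilon K\sqrt T\,E.\tag{17}$$

*Tracking.* Use (11) to define $\mathbf y_{j,t}$ for all integers $t$. The vectors $\mathbf e_{j,t}=\mathbf y_{j,t+\ell_j}-\mathbf z_t$ stack to

$$\mathbf e_t=-\epsilon\sum_{r\ge1}a_r(\mathbf A_{\lfloor r/\tau\rfloor}-\boldsymbol\Pi)\tilde{\mathbf g}_{t-r}.$$

This vanishes for $t\le0$. By Lemma 2,

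$$\operatorname{avg}_j\|\mathbf e_{j,t}\|\le\frac{\|\mathbf e_t\|}{\sqrt N}\le\epsilon\cdot2\cdot2K\cdot64\,\tau\sum_{k\ge0}3^{-k}=384\,\epsilon K\tau .$$

Since $\mathbf y_{j,t}-\mathbf z_t=\mathbf e_{j,t-\ell_j}+\mathbf z_{t-\ell_j}-\mathbf z_t$, another use of (16) gives

$$\sum_{t=1}^T\operatorname{avg}_j\|\mathbf y_{j,t}-\mathbf z_t\|\le384\,\epsilon K\tau T+3\epsilon\sqrt T\,E.\tag{18}$$

Average (12) over $j$ and insert (15), (17) and (18):

$$\frac{\mathbf{Reg}_T}N\le\frac{R^2}{2\epsilon}+\epsilon K^2T(8+1536\tau)+18\epsilon K\sqrt T\,E-\frac{\epsilon E^2}{2\beta^2}.$$

The last two terms total at most $162\epsilon K^2T\beta^2$. As $1\le\beta\le\alpha$, the right side is at most $R^2/(2\epsilon)+1536\,\epsilon K^2T\Psi^2$. The stated $\epsilon$ gives (14). ∎

Theorem 1 relies on relaying. We next bound the regret of the saddle point algorithm, whose messages are single vectors.

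**Theorem 2** *Let Assumptions 1–3 hold. The algorithm (7), (9) with $\epsilon=\frac R{5K}\sqrt{\delta/T}$ satisfies*

$$\mathbf{Reg}_T\le10NKR\sqrt{T/\delta},\qquad\mathbf{Reg}^j_T\le(9+\sqrt N)NKR\sqrt{T/\delta}.\tag{19}$$

*In particular:*

*(i) Let $\mathbf W$ be a symmetric doubly stochastic 1-local matrix with spectral gap $\rho\in(0,1]$. Weights derived from $\mathbf W$ give $\mathbf{Reg}_T\le12NKR\rho^{-1/4}\sqrt T$.*

*(ii) Weights on a spanning tree give $\mathbf{Reg}_T\le17NKR\sqrt{DT}$.*

**Proof:** Let $\mathbf z_t=\sum_jm_j\mathbf y_{j,t}/\sum_jm_j$. Since $\boldsymbol\lambda_{jk,t}=-\boldsymbol\lambda_{kj,t}$, we have $\mathbf z_{t+1}=\mathbf z_t-\epsilon'\bar{\mathbf g}_t$ with $\epsilon'=\epsilon N/\sum_jm_j\in[\epsilon/2,\epsilon]$. Telescoping $\|\mathbf z_t-\mathbf x^*\|^2$ gives

$$\sum_{t=1}^T\bar{\mathbf g}_t^\top(\mathbf z_t-\mathbf x^*)\le R^2/\epsilon+2\epsilon K^2T.\tag{20}$$

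Put $\kappa=1-\delta$, $\boldsymbol\xi_t=\mathbf M^{1/2}\mathbf y_t$ and $\boldsymbol\zeta_{j,t}=\epsilon m_j^{-1/2}\sum_k\boldsymbol\lambda_{jk,t}$. Then (9) implies

$$\boldsymbol\zeta_{t+1}=\kappa^2\boldsymbol\zeta_t+\mathcal L\boldsymbol\xi_t,\qquad\boldsymbol\xi_{t+1}=\boldsymbol\xi_t-\boldsymbol\zeta_{t+1}-\epsilon\mathbf M^{-1/2}\mathbf g_t .$$

By superposition, $\boldsymbol\xi_t=-\epsilon\sum_{n\ge0}q_n(\mathcal L)\mathbf M^{-1/2}\mathbf g_{t-1-n}$, where

$$q_{-1}=q_0=1,\qquad q_{n+1}(\nu)=(1+\kappa^2-\nu)q_n(\nu)-\kappa^2q_{n-1}(\nu).$$

For $\nu\in[\delta^2,1]$ we can write $1+\kappa^2-\nu=2\kappa\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. The solution, read by continuity at $\vartheta=0$, is

$$q_n(\nu)=\kappa^n\Big[\frac{\cos((n+\frac12)\vartheta)}{\cos(\vartheta/2)}+\delta\,\frac{\sin n\vartheta}{\sin\vartheta}\Big].$$

Thus $|q_n(\nu)|\le(\sqrt2+n\delta)\kappa^n$, and these bounds sum to at most $5/(2\delta)$.

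The component of $\boldsymbol\xi_t$ orthogonal to the kernel of $\mathcal L$ has blocks $\sqrt{m_j}(\mathbf y_{j,t}-\mathbf z_t)$. Since $m_j\ge1$ and $\|\mathbf g_t\|\le2K\sqrt N$,

$$\big(\operatorname{avg}_j\|\mathbf y_{j,t}-\mathbf z_t\|^2\big)^{1/2}\le5\epsilon K/\delta.\tag{21}$$

Substituting (20) and (21) in Lemma 1 gives $\mathbf{Reg}_T/N\le R^2/\epsilon+22\epsilon K^2T/\delta$. For $\mathbf{Reg}^j_T$ the constant $22$ becomes $17+5\sqrt N$. This proves (19).

For (i), take $m_j=1$, $w_{jk}=W_{jk}/2$ and $\delta^2=\rho/2$.

For (ii) we use a weighted breadth first tree, an idea of Olesker-Taylor and Zanetti [16]. Root the tree at $o$ and let $N_e$ count the nodes below edge $e$. Set $w_e=N_e/(4D)$ on the tree and $w_e=0$ elsewhere, and set $m_j=1+2\sum_kw_{jk}$.

Since $\sum_eN_e\le ND$, condition (8) holds. The same count within a subtree shows that the nodes below $e$ have total mass at most $2N_e$. For $y\in\mathbb R^N$, Cauchy–Schwarz along the paths to the root gives

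$$\sum_jm_j(y_j-y_o)^2\le D\sum_{e=\{j,k\}\text{ in the tree}}2N_e(y_j-y_k)^2=8D^2\,y^\top\mathbf Ly.$$

Hence $\delta^2=1/(8D^2)$ is admissible. ∎

In case (i) agent $j$ needs only $\sum_k\boldsymbol\lambda_{jk,t}$, which is updated with one gossip step per round, as in [6]. Let $\gamma$ and $\Gamma$ be the extreme nonzero singular values of the incidence matrix $\mathbf C$, as in [1]. The choice $\mathbf W=\mathbf I-\mathbf C^\top\mathbf C/\Gamma^2$ gives $\mathbf{Reg}_T\le12NKR\sqrt{T\,\Gamma/\gamma}$.

## V. Lower Bounds

We first show that below the averaging radius no local rule, linear or not, can reliably find the sign of an average.

**Lemma 3** *There is a universal $c_0\in(0,1/2)$ with the following property. If $1\le r<\tau$, there is a random vector $\mathbf c\in[-1,1]^N$ such that*

$$\operatorname{avg}_j\Pr\big[\,|\bar c|\ge c_0\ \text{ and }\ \bar c\,\xi_j\le0\,\big]\ge c_0\tag{22}$$

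*whenever each real variable $\xi_j$ is a function of $(c_i)_{d(i,j)\le r}$ and of randomness independent of $\mathbf c$.*

**Proof:** The distance from $\boldsymbol\Pi$ to the subspace of $r$-local matrices exceeds $1/4$. By duality there is a matrix $\mathbf Y$ of nuclear norm one with $\operatorname{tr}(\mathbf Y\boldsymbol\Pi)>1/4$ and $Y_{ij}=0$ for $d(i,j)\le r$. Its singular value decomposition gives $Y_{ij}=\mathbf a_i^\top\mathbf b_j/N$, where

$$\operatorname{avg}_i\|\mathbf a_i\|^2=\operatorname{avg}_j\|\mathbf b_j\|^2=1,\qquad\bar{\mathbf a}^\top\bar{\mathbf b}>1/4 .$$

Let $\sigma_j\le1$ be the distance from $\bar{\mathbf a}$ to the span of $\{\mathbf a_i:d(i,j)\le r\}$. The vector $\mathbf b_j$ is orthogonal to this span, so $\bar{\mathbf a}^\top\mathbf b_j\le\sigma_j\|\mathbf b_j\|$. Cauchy–Schwarz gives $\operatorname{avg}_j\sigma_j^2\ge1/16$. Hence at least $N/30$ agents have $\sigma_j\ge1/6$.

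Let $(\theta_i)$ be centered jointly Gaussian variables with covariances $\mathbf a_i^\top\mathbf a_k$. Put $B=10^5$, and let $c_i$ be $\theta_i/B$ clipped to $[-1,1]$. For an agent with $\sigma_j\ge1/6$ write $\bar\theta=\mu_j+\sigma_j\zeta_j$, where $\mu_j$ is the conditional mean given $(\theta_i)_{d(i,j)\le r}$. Then $\mu_j$ is centered Gaussian with variance at most one, and $\zeta_j$ is standard normal and independent of $(\mu_j,\xi_j)$.

With probability at least $1/16$ we have $|\mu_j|\le1/12$. Given $(\mu_j,\xi_j)$, with probability at least $1/7$ we have $|\zeta_j|\ge1$ and $\zeta_j\xi_j\le0$. Together these events imply $|\bar\theta|\ge1/12$ and $\bar\theta\xi_j\le0$. Averaged over all agents, this conclusion has probability at least $1/3360$.

Finally, $|Bc_i-\theta_i|\le\theta_i^2/(4B)$, so Markov's inequality gives $\Pr[|B\bar c-\bar\theta|>1/24]\le6/B$. Therefore (22) holds with $c_0=1/(24B)$. ∎

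**Theorem 3** *There is a universal $c_1>0$ with the following property. Fix any connected network and any $T\ge1$, and let $X$ be the ball of radius $R$ in $\mathbb R^p$. Consider either*

*(i) any algorithm obeying (1), possibly randomized and with access to entire loss functions, when $p\ge2T$; or*

*(ii) any deterministic subgradient algorithm obeying (1), when $p\ge1$.*

*Then some fixed loss sequence satisfying Assumption 2 gives*

$$\mathbb E\,\mathbf{Reg}_T\ge c_1NKR\,\Psi\sqrt T.\tag{23}$$

**Proof:** It suffices to treat the two terms of $\Psi$ separately. Random loss sequences may be used, since some realization is at least as bad as the mean.

For the first term, let $S$ attain (3). Put $\phi_i=d_T(i,S)$ and $I_{i,t}=\{t,\dots,t+\phi_i-1\}\subseteq\{1,\dots,2T\}$. Suppose each $f_{i,s}$ is determined by random variables indexed by $I_{i,s}$. Then (1) implies

$$\text{for } j\in S,\ \ \mathbf x_{j,t}\text{ depends on no variable with index }\ge t.\tag{24}$$

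For the second term we may assume $\tau\ge2$, because $\alpha\ge1$. Put $r=\min\{\tau-1,T\}$ and $n=\lfloor T/r\rfloor$, so that $r\sqrt n\ge\frac12\sqrt{T\min\{\tau,T\}}$. As in lower bounds for delayed feedback [17], [6], we hold the losses constant on each of $n$ blocks of length $r$. Later losses are zero. During a block, agent $j$ can learn that block's losses only from agents within distance $r$.

*Case (i), remoteness.* Draw $\mathbf u$ uniformly from $\{\pm R/\sqrt{2T}\}^{2T}$, padded with zeros. Let

$$f_{i,t}(\mathbf x)=K\|(\mathbf x-\mathbf u)_{I_{i,t}}\|.$$

These losses are nonnegative and vanish at $\mathbf u$, so all local regrets are nonnegative. For $j\in S$, (24) shows that $\mathbf x_{j,t}$ is independent of $\mathbf u_{I_{i,t}}$. The symmetry of $\mathbf u_{I_{i,t}}$ and the triangle inequality give $\mathbb Ef_{i,t}(\mathbf x_{j,t})\ge KR\sqrt{\phi_i/(2T)}$. Summing over $i$, $t$ and $j\in S$ yields $\mathbb E\,\mathbf{Reg}_T\ge NKR\,\alpha\sqrt{T/8}$.

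*Case (i), averaging radius.* Draw independent copies $\mathbf c^1,\dots,\mathbf c^n$ of the vector in Lemma 3, and put $b=R/\sqrt n$. In block $k$ use

$$f_{i,t}(\mathbf x)=\frac{Kb}2\big[H(\xi)-c_i^k\xi\big],\qquad\xi=[\mathbf x]_k/b .$$

The point with coordinates $b\bar c^k$ lies in $X$ and minimizes the total loss of every round. In block $k$ the minimum is $-NKb(\bar c^k)^2/4$, while any play with $\bar c^k\xi\le0$ has nonnegative total loss. Lemma 3 gives $\mathbb E\,\mathbf{Reg}_T\ge c_0^3NKR\,r\sqrt n/4$.

*Case (ii), reduction to linear losses.* Our losses depend only on the first coordinate, denoted $x$. Run the algorithm on the linear losses $(Kc_0/8)c_{i,t}x$, where $|c_{i,t}|\le1$. Let $x_{j,t}$ be the resulting plays, and let $u\in\{\pm R\}$ minimize $u\sum_t\bar c_t$. For $\eta>0$ define

$$f_{i,t}(x)=\frac{Kc_0}8c_{i,t}x+\frac K2\big(\operatorname{dist}(x,[u,x_{i,t}])-\eta\big)_+,\tag{25}$$

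where $[u,x_{i,t}]$ is the segment between the two points. The added term vanishes near $x_{i,t}$. By induction on $t$, the algorithm makes the same plays on (25).

If $|x_j-u|\ge|x_i-u|$, every $w\in[u,x_i]$ satisfies $|x_j-w|\ge|x_i-w|$, and so $|x_j-w|\ge|x_i-x_j|/2$. Let $S_t$ be any set of at least $c_0N$ agents, and let $\hat x_t$ be their mean play. Then

$$\operatorname{avg}_{i,j}\operatorname{dist}(x_{j,t},[u,x_{i,t}])\ge\tfrac14\operatorname{avg}_{i,j}|x_{i,t}-x_{j,t}|\ge\tfrac{c_0}4|\hat x_t-\bar x_t|.$$

Comparing with the action $u$, the regret on (25) is therefore at least $NKc_0G/8-NKT\eta/2$, where

$$G=\sum_t\bar c_t\hat x_t+R\Big|\sum_t\bar c_t\Big|.\tag{26}$$

Since $\eta$ is arbitrary, it remains to choose $c_{i,t}$ and $S_t$ that make $G$ large.

*Case (ii), remoteness.* Let $\zeta_1,\dots,\zeta_{2T}$ be independent standard normals. Take $c_{i,t}=\operatorname{sign}\sum_{s\in I_{i,t}}\zeta_s$ and $S_t=S$. By (24), $\mathbb E[\bar c_t\hat x_t]=0$. With $\chi=\operatorname{sign}\sum_{s\le2T}\zeta_s$, the arcsine formula for Gaussian signs gives

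$$\mathbb EG\ge R\sum_t\mathbb E[\chi\bar c_t]=\frac{2RT}\pi\operatorname{avg}_i\arcsin\sqrt{\frac{\phi_i}{2T}}\ge\frac{\sqrt2}\pi R\,\alpha\sqrt T.$$

*Case (ii), averaging radius.* We choose the block vectors $\mathbf c^k$ in order. Let $Z_0=0$ and $Z_k=\bar c^1+\dots+\bar c^k$. Once the earlier blocks are fixed,

$$\xi_j=-\frac1r\sum_{t\text{ in block }k}x_{j,t}-\frac{RZ_{k-1}}{\sqrt n}$$

is a function of $(c^k_i)_{d(i,j)\le r}$. By Lemma 3, some $\mathbf c^k$ has $|\bar c^k|\ge c_0$ and $\bar c^k\xi_j\le0$ for at least $c_0N$ agents. Use it, and let $S_t$ consist of these agents throughout the block. The block then contributes at least $-rR\bar c^kZ_{k-1}/\sqrt n$ to the first sum in (26).

Stop at the first $k$ with $|Z_k|>\sqrt n$, or at $k=n$ if there is none. Use zero coefficients afterwards. Summing over blocks gives

$$G\ge rR\Big[|Z_k|-\frac{Z_k^2}{2\sqrt n}+\frac1{2\sqrt n}\sum_{l\le k}(\bar c^l)^2\Big].$$

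If $|Z_k|\le\sqrt n$, then $k=n$ and the bracket is at least $c_0^2\sqrt n/2$. Otherwise $0<|Z_k|-\sqrt n\le|\bar c^k|$. The first two terms equal $\sqrt n/2-(|Z_k|-\sqrt n)^2/(2\sqrt n)$, so the bracket is at least $\sqrt n/2$. In both cases $G\ge c_0^2R\,r\sqrt n/2$. ∎

The core filter is a deterministic subgradient algorithm. Theorems 1 and 3 therefore show that the minimax global networked regret is $\Theta(NKR\Psi\sqrt T)$ in both settings. We have not tried to optimize $c_1$, which is very small. Combining Theorems 2 and 3 also gives

$$\Psi=O\big(\min\{\rho^{-1/4},\sqrt D\}\big).\tag{27}$$

## VI. Dependence on Network Topology

### A. Comparison with earlier bounds

Table I lists the order of the coefficient of $NKR\sqrt T$ for $T\ge D$, with $\rho=\gamma^2/\Gamma^2$.

TABLE I: Earlier upper bounds and the minimax factor.

| Network | Gossip [6] | Relaying [8] | Minimax factor $\Psi$ |
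|---|---|---|---|
| Cycle | $\sqrt{N\log N}$ | $\sqrt N$ | $\sqrt N$ |
| Square grid | $N^{1/4}\sqrt{\log N}$ | $N^{1/4}$ | $N^{1/4}$ |
| Complete binary tree | $N^{1/4}\sqrt{\log N}$ | $\sqrt{\log N}$ | $\sqrt{\log N}$ |
| Hypercube | $(\log N)^{3/4}$ | $\sqrt{\log N}$ | $(\log N)^{1/4}$ |
| Bounded degree expander | $\sqrt{\log N}$ | $\sqrt{\log N}$ | $1$ |
| Clique with a pendant path of $N^{2/3}$ nodes | at least $N^{1/3}$ | $N^{1/3}$ | $1$ |

In the first five rows the upper bound on $\Psi$ is (27). For the lower bound, take $S$ in (3) to be half of the cycle, half of the grid, the root with one of its subtrees, or a Hamming ball of half the volume. On the $n$-dimensional hypercube, the central limit theorem puts a constant fraction of the nodes at distance $\Omega(\sqrt n)$ from that ball. For expanders, use $\Psi\ge1$. Thus the saddle point algorithm (9) is minimax optimal on all five families.

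For the last row, attach a path of $k\le N/64$ nodes to a clique. Restricting $\boldsymbol\Pi$ to the clique gives a 1-local matrix within $2\sqrt{k/N}$ of $\boldsymbol\Pi$, so $\tau=1$. Every set of at least $N/2$ nodes meets the clique, and the clique is itself such a set. Hence $\alpha=\Theta(1+k^{3/2}/N)$.

These gains cannot in general come from worst case bounds on local regret. On a bounded degree expander, the first construction in Theorem 3 with $S=\{j\}$ forces $\mathbf{Reg}^j_T=\Omega(NKR\sqrt{T\log N})$.

### B. Both terms are needed

The last example with $k=\lfloor N/64\rfloor$ has $\tau=1$ and $\alpha=\Theta(\sqrt N)$. The reverse separation also occurs, so remoteness alone does not determine the regret.

**Proposition 2** *For every $r\ge1$ there is a connected network with $\tau>r$ and with $\alpha\le2$ for all $T$.*

**Proof:** We construct a polynomial and then a random Cayley graph in the manner of [18].

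Put $m=3r+1$ and $M=m(r+1)$. For large $L$, no polynomial $q$ of degree below $M$ satisfies $|q(l)-\mathbb I(l=0)|\le1/3$ for $l=0,\dots,L$. Otherwise compactness would give one that does so for all integers $l\ge0$. It would be bounded on those integers and hence constant, which is impossible.

By linear programming duality there are numbers $F_0,\dots,F_L$ with $\sum_l|F_l|=1$, $F_0\ge1/3$ and $\sum_lF_lq(l)=0$ for all $q$ of degree below $M$. So $\sum_lF_lx^l$ is divisible by $(x-1)^M$. Replace this factor by $\prod_{k=0}^r(x-\varrho^k)^m$, with $\varrho<1$ close to one, and renormalize. We obtain a polynomial $F$ whose coefficients have absolute sum one, with $F(0)>1/4$ and a zero of order at least $m$ at each of $1,\varrho,\dots,\varrho^r$.

Put $\sigma=(1-\varrho)/2$ and $\kappa=\sigma^{1/\sigma}/2$. Let $V=\{\pm1\}^n$. Draw $\lceil2n/\kappa^2\rceil$ independent generators in $V$, each with independent coordinates of mean $\varrho$. Join every node to its coordinatewise products with the generators. For large $n$, Hoeffding's inequality and a union bound give a choice with two properties.

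(a) The random walk matrix is within $\kappa$ in norm of its expectation, the noise operator with correlation $\varrho$. Indeed, both are diagonal in the $2^n$ characters, and each eigenvalue deviates by more than $\kappa$ with probability at most $2e^{-n}$.

(b) Each product of $k\le r$ distinct generators has coordinate mean within $n^{-1/3}$ of $\varrho^k$.

Define $Y_{ij}=F(i^\top j/n)/N$. Each matrix $[(i^\top j/n)^l/N]$ is positive semidefinite with trace one, so $\mathbf Y$ has nuclear norm at most one. Also $\operatorname{tr}(\mathbf Y\boldsymbol\Pi)\to F(0)$ as $n\to\infty$.

Suppose $\mathbf P$ is $r$-local and $\|\mathbf P-\boldsymbol\Pi\|\le1/4$. Each row has $O(n^r)$ nonzero entries, all at most $5/4$ in magnitude. By (b), $\operatorname{tr}(\mathbf Y\mathbf P)=O(n^{r-m/3})\to0$. For large $n$ this contradicts $|\operatorname{tr}(\mathbf Y(\boldsymbol\Pi-\mathbf P))|\le1/4$. Hence $\tau>r$.

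To bound $\alpha$ we use reverse hypercontractivity [19]: a $\varrho$-correlated pair of uniform points of $\{\pm1\}^n$ lies in $S\times S'$ with probability at least $\sigma^{2/(1-\varrho)}$ whenever both sets have density at least $\sigma$. This bound equals $2\kappa$. By (a), any two such sets intersect or are joined by an edge.

Now let $|S|\ge N/2$ and $\phi_i=d(i,S)$. By the last paragraph, $\{i:\phi_i\ge2\}$ has density below $\sigma$. By (a), the walk has spectral gap at least $\sigma$. So the graph is connected and $\operatorname{avg}_i(\phi_i-\bar\phi)^2\le1/(2\sigma)$. Since $\phi$ vanishes on $S$, we get $\bar\phi\le\sigma^{-1/2}$. Cauchy–Schwarz gives $\operatorname{avg}_i\sqrt{d_T(i,S)}\le1+\sqrt{\sigma\bar\phi}\le2$. ∎

## VII. Conclusion

Theorems 1 and 3 determine the minimax global networked regret as $\Theta(NKR\Psi\sqrt T)$ on every network and at every horizon. The undamped Arrow–Hurwicz iteration can have linear regret. The damped iteration of Theorem 2 restores the $\sqrt T$ rate with one vector per message, and it is optimal on cycles, grids, complete binary trees, hypercubes and expanders.

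Two questions are not settled here. We do not know whether single vector messages attain $\Psi$ on every network. Our lower bound also does not cover randomized or full information algorithms in dimension below $2T$.

## References

[1] A. Koppel, F. Y. Jakubiec, and A. Ribeiro, "A saddle point algorithm for networked online convex optimization," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Trans. Knowl. Data Eng.*, vol. 25, 2013.

[4] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization via dual averaging," in *Proc. IEEE CDC*, 2013.

[5] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, 2014.

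[6] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[7] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, vol. 38, 1985.

[10] A. Khukhro, K. Li, F. Vigolo, and J. Zhang, "On the structure of asymptotic expanders," arXiv:1910.13320.

[11] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

[12] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

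[13] A. Koppel, B. M. Sadler, and A. Ribeiro, "Proximity without consensus in online multi-agent optimization," arXiv:1606.05578.

[14] T. Pock and A. Chambolle, "Diagonal preconditioning for first order primal-dual algorithms in convex optimization," in *Proc. ICCV*, 2011.

[15] J. Liu and A. S. Morse, "Accelerated linear iterations for distributed averaging," *Annu. Rev. Control*, vol. 35, 2011.

[16] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816.

[17] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[18] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Struct. Algorithms*, vol. 5, 1994.

[19] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006.
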